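\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\id}{\mathrm{id}}
\newcommand{\HH}{\mathbb H}
\newcommand{\done}{\hfill\rule{.125in}{.125in}\medskip}

\begin{document}

\begin{center}
{\LARGE The Rationalizability of Equilibrium Flows}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract~~}
Galichon, Samuelson and Vernet (2022) give conditions under which a network with nonlinear connection functions has an equilibrium flow. We pose the inverse problem. Given a network and finitely many flows, but no prices, are there connection functions (increasing bijections of the real line) that make each flow the unique equilibrium flow for its supplies and demands? With additive costs this is a system of linear inequalities. We show that in general it is undecidable, and in fact $\Sigma^1_1$-complete. This remains true for bipartite networks with three targets, and when all slopes must lie within a fixed factor $1+\varepsilon>1$ of one.

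{\small\tableofcontents}

\section{Introduction}

The equilibrium flow problem of Galichon, Samuelson and Vernet \cite{GSV1,GSV2} replaces the additive costs of a minimum-cost flow problem by nonlinear connection functions. The existence theorem in \cite{GSV2} leads from these functions to flows. This paper asks whether we can tell, from observed flows alone, that some connection functions would have predicted them. We take ``predicted'' to mean that each observed flow is the only equilibrium flow for its supplies and demands, with prices unobserved and unrestricted.

We show that no algorithm answers this question. Nor is the answer given by any computable list of revealed preference axioms, finite or infinite. The difficulty already arises when each observation assigns three agents to three houses, and when utility is arbitrarily close to transferable. Along the way we characterize uniqueness: a flow is the only equilibrium flow exactly when its residual network satisfies the loop condition that \cite{GSV2} imposes on the network itself.

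Echenique \cite{E} studied which collections of matchings can be stable, and Kalyanaraman and Umans \cite{KU} showed that recognizing them is NP-complete. Echenique, Lee, Shum and Yenmez \cite{ELSY} and Demuynck and Salman \cite{DS} give finite tests for aggregate matchings with transferable or nontransferable utility. Chambers, Echenique and Shmaya \cite{CES} give a general condition under which the testable implications of a theory can be enumerated. In the problem studied here, no computable enumeration captures all of them.

\section{Equilibrium Flow Problem}

This section recalls the model of \cite{GSV2} and defines the inverse problem.

\subsection{Formulation}

\paragraph{Network, flows.} A network has a finite set $\mathcal Z$ of nodes and a set $\mathcal A$ of arcs $xy$ with $x\ne y$. Its incidence matrix is $\nabla_{xy,z}=\mathbf 1_{\{z=y\}}-\mathbf 1_{\{z=x\}}$. A \emph{flow} is a vector $\mu\in\mathbb R_+^{\mathcal A}$, and its exit flows are $q=\nabla^\intercal\mu$. A vector $q$ is \emph{feasible} if it arises in this way.

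\paragraph{Connection functions.} Let $\HH$ be the group of increasing bijections of $\mathbb R$. Each arc carries a connection function $G_{xy}\in\HH$, where $G_{xy}(p_y)$ is the most a trader would pay at $x$ for a unit to be sold at $y$ at price $p_y$. (Surjectivity is also used in the existence proof in \cite{GSV2}.)

For $f\in\HH$, let $\Lambda(f)\in[1,\infty]$ be the least common Lipschitz constant of $f$ and $f^{-1}$. Thus $\Lambda(f)\le1+\varepsilon$ says that all slopes of $f$ lie between $1/(1+\varepsilon)$ and $1+\varepsilon$. The functions with $\Lambda=1$ are the translations $r\mapsto r-c$, which give the minimum-cost flow problem. We call $f$ \emph{tame} if $\Lambda(f)<\infty$ and $f-\id$ is bounded. Tameness is preserved by composition, inversion and convex combination.

\paragraph{Order.} We write $fg$ for $f\circ g$, and $f<g$ if $f(r)<g(r)$ for every $r$. This relation is preserved by composing on either side with an element of $\HH$. In particular, inequalities can be multiplied together, and $f<\id$ is preserved by conjugation. Every $e>\id$ in $\HH$ is conjugate to $r\mapsto r+1$: the points $e^n(0)$ tend to $\pm\infty$, so an affine map from $[0,e(0)]$ to $[0,1]$ extends to a conjugacy.

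\subsection{Equilibrium and Data}

A flow $\mu$ is an \emph{equilibrium flow} for $q$ if $\nabla^\intercal\mu=q$ and some $p\in\mathbb R^{\mathcal Z}$ \emph{supports} it, meaning that
\[
p_x\ge G_{xy}(p_y)\quad\text{for all }xy\in\mathcal A,\qquad\text{with equality if }\mu_{xy}>0.
\]
We call $G$ \emph{determinate} if every feasible $q$ has exactly one equilibrium flow.

\begin{definition}[{\bf Rationalizability}]
A data set is a network together with a finite list of integer flows. The connection functions $G$ rationalize it if each listed flow $\mu$ is the unique equilibrium flow for $\nabla^\intercal\mu$.
\end{definition}

\noindent Without uniqueness the question would be empty, since $G_{xy}=\id$ makes every flow an equilibrium flow.

A \emph{three-target network} has nodes $\mathcal X\cup\{1,2,3\}$ and arcs $\mathcal X\times\{1,2,3\}$. An \emph{assignment} is a flow that sends one unit to each target, from three distinct sources. One may think of the sources as agents and the targets as houses, with $G_{xy}(p_y)$ the utility of agent $x$ from house $y$ and a transfer $p_y$. An equilibrium is then an envy-free allocation.

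\section{Rationalizability of Flows}

\subsection{A Uniqueness Condition}

The \emph{residual network} of $\mu$ contains every arc of $\mathcal A$. For each arc $a=xy$ with $\mu_a>0$, it also contains a new arc $\bar a$ from $y$ to $x$, with $G_{\bar a}=G_a^{-1}$. Paths and loops are directed and repeat no node, apart from the return of a loop to its start. For a path or loop $P=(a_1,\dots,a_k)$ we write $G_P=G_{a_1}\cdots G_{a_k}$, the empty path giving $\id$. A loop is \emph{proper} unless it consists of a pair $a,\bar a$.

\begin{lemma}\label{unique}
A flow $\mu$ is the unique equilibrium flow for $\nabla^\intercal\mu$ if and only if $G_C<\id$ for every proper loop $C$ of its residual network.
\end{lemma}

\noindent For $\mu=0$ the condition is Assumption 3 of \cite{GSV2}. For additive costs it is the classical requirement that proper residual cycles have positive cost. It depends on $\mu$ only through the support of $\mu$.

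\paragraph{Proof.}
Let $E$ be the set of prices supporting $\mu$. It is the closed set on which $p_x\ge G_a(p_y)$ for every residual arc $a$ from $x$ to $y$. An arc is \emph{tight} at $p$ if equality holds.

Suppose the loop condition holds. Let $p_x$ be the maximum of $G_P(0)$ over residual paths $P$ starting at $x$. If $a$ runs from $x$ to $y$ and $P$ starts at $y$, then $aP$ is a path, or a loop followed by a path. Every loop has $G_C\le\id$, so $p_x\ge G_aG_P(0)$. Hence $p\in E$.

Now let $\mu'\ne\mu$ have the same exit flows and be supported by $p'$. The arcs $a$ with $\mu'_a>\mu_a$ and the arcs $\bar a$ with $\mu'_a<\mu_a$ carry a positive circulation, so they contain a proper loop $C$. On each of its arcs $b$, from $x$ to $y$ say, we have $p'_x\le G_b(p'_y)$. Thus $p'_z\le G_C(p'_z)$ at the start $z$ of $C$, a contradiction.

Conversely, let $\mu$ be the unique equilibrium flow. At no $p\in E$ are all arcs of a proper loop tight, since pushing a little flow around that loop would give a second equilibrium flow. Hence $G_C(p_z)<p_z$ for every $p\in E$ and every proper loop $C$ starting at $z$. It remains to show that $p_z$ takes every real value on $E$.

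Fix $\bar p\in E$. For $r\ge\bar p_z$, define
\[
p_x(r)=\max\bigl(\{\bar p_x\}\cup\{G_P(r):P\text{ is a residual path from $x$ to $z$}\}\bigr).
\]
Then $p(\cdot)$ is continuous, $p_z(r)=r$ and $p(\bar p_z)=\bar p$. The set of $r$ with $p(r)\in E$ is closed. It is therefore all of $[\bar p_z,\infty)$ if, whenever it contains $r$, it contains every slightly larger $r'$.

For such $r'$, arcs that are not tight at $p(r)$ still satisfy their constraints, and a term attaining a maximum at $r'$ also attains it at $r$. Let $a$, from $x$ to $y$, be tight at $p(r)$. If $p_y(r')=\bar p_y$, then $p_x(r')\ge\bar p_x\ge G_a(p_y(r'))$. Otherwise $p_y(r')=G_P(r')$ and $p_y(r)=G_P(r)$ for some path $P$, all of whose arcs are therefore tight at $p(r)$. Now $aP$ is a path, or a tight loop followed by a path. A tight loop is not proper, so its function is $\id$. In both cases $p_x(r')\ge G_aG_P(r')$, as required.

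The case $r\le\bar p_z$ follows by reversing all arcs and changing the signs of all prices.\done

\subsection{The Undecidability Result}

A set of finite objects is \emph{arithmetical} if it can be defined from a decidable relation by quantifiers over integers. It is $\Sigma^1_1$ if it can be defined by an arithmetical formula preceded by an existential quantifier over sets of integers. It is \emph{$\Sigma^1_1$-complete} if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map. Such a set is not arithmetical. In particular, neither it nor its complement can be enumerated by an algorithm.

A \emph{tile system} consists of a finite set $T$, relations $T_1,T_2\subseteq T\times T$ and a tile $t_0\in T$. A \emph{recurrent tiling} is a map $\tau:\{0,1,\dots\}^2\to T$ with
\[
(\tau(i,j),\tau(i+1,j))\in T_1,\qquad(\tau(i,j),\tau(i,j+1))\in T_2
\]
for all $i,j$, and with $\tau(i,0)=t_0$ for infinitely many $i$. Harel \cite{Harel} proved that the set of tile systems having a recurrent tiling is $\Sigma^1_1$-complete.

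\begin{theorem}\label{main}
Fix a rational $\varepsilon>0$. There is an algorithm that turns each tile system into a data set of assignments on a three-target network, with the following properties.

[\ref{main}.1] If there is a recurrent tiling, the data are rationalized by a determinate $G$ with $\Lambda(G_{xy})\le1+\varepsilon$ on every arc.

[\ref{main}.2] If there is none, the data are not rationalized by any $G$.

\noindent The set of rationalizable data sets is $\Sigma^1_1$-complete. This remains true under any combination of the following restrictions: the data are assignments on a three-target network; $G$ is determinate; $\Lambda(G_{xy})\le1+\varepsilon$ on every arc.
\end{theorem}

One might suspect that the difficulty comes from having too few observations. Call a data set \emph{exhaustive} if every feasible $q$ has a flow with the same support as some listed flow. By Lemma \ref{unique}, rationalizable exhaustive data reveal the equilibrium flow at every feasible $q$.

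\begin{corollary}\label{cor}
The following hold on three-target networks.

[\ref{cor}.1] There is no computable sequence of tests, each halting on every data set, such that a data set is rationalizable if and only if it passes them all.

[\ref{cor}.2] Some rationalizable data set has no rationalization by computable connection functions.

[\ref{cor}.3] The set of rationalizable exhaustive data sets is not arithmetical.
\end{corollary}

Two remarks mark the limits of the theorem.

\begin{remark}[{\bf Additive costs, and two targets}]
If $\varepsilon=0$, Lemma \ref{unique} turns rationalizability into a finite system of strict linear inequalities in the costs, which is decidable. The case $\mathcal A=\mathcal X\times\{1,2\}$ reduces to this one. There each loop condition reads $g_x<g_{x'}$, where $g_x=G_{x1}^{-1}G_{x2}$, and it survives when $G_{x1}$ is replaced by $\id$ and $G_{x2}$ by $r\mapsto r+g_x(0)$. So neither $\varepsilon>0$ nor the number three can be improved.
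\end{remark}

\begin{remark}[{\bf An observed price}]
It matters that the price level is unknown. Suppose that the support of each listed flow is a spanning tree, and that uniqueness is required only among equilibria with $p_{z_0}=0$ at a given node $z_0$. This problem is decidable.

Indeed, $\mu$ is then unique exactly when it has a supporting $p$, with $p_{z_0}=0$, at which no arc off the tree is tight. Necessity follows by pushing flow around a cycle. For sufficiency, let $(\mu',p')$ be another equilibrium with $p'_{z_0}=0$, and let $U=\{z:p'_z>p_z\}$. By monotonicity of $G$, no flow of $\mu$ enters $U$ and no flow of $\mu'$ leaves it. The exit flows agree, so no flow of $\mu$ leaves $U$ either, and $U$ is empty. Likewise $\{z:p'_z<p_z\}$ is empty, and so $\mu'=\mu$.

Given prices $p^i$ for the listed flows $\mu^i$, suitable $G$ can be interpolated if and only if the following holds. Whenever $\mu^i_{xy}>0$ and $p^j_y\ge p^i_y$, we have $p^j_x\ge p^i_x$, strictly unless $p^j_y=p^i_y$ and $\mu^j_{xy}>0$. Only finitely many orderings of the prices need to be tried.
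\end{remark}

Sections \ref{sectri}--\ref{secend} prove the theorem. We pass from flows to inequalities around triangles, then to arbitrary inequalities in $\HH$, then to monotone maps of the integers, and finally to tilings. The central step is Lemma \ref{integer}, in which finitely many strict inequalities force a copy of the integers to appear on the price line.

\subsection{Equilibrium Flows and Triangle Systems}\label{sectri}

A \emph{triangle system} is a finite simple graph $\Gamma$, with a coloring $\kappa$ of its vertices by $1,2,3$ in which neighbors differ, and with a cyclic orientation of each of its triangles. A \emph{solution} assigns functions $g_{uv}=g_{vu}^{-1}\in\HH$ to adjacent vertices so that
\begin{equation}\label{triangle}
g_{uv}\,g_{vw}\,g_{wu}<\id\qquad\text{for every oriented triangle }(u,v,w).
\end{equation}
The associated data set $D(\Gamma)$ has one source for each edge of $\Gamma$. For each oriented triangle $(u,v,w)$, it lists the assignment
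\[
\{u,v\}\to\kappa(u),\qquad\{v,w\}\to\kappa(v),\qquad\{w,u\}\to\kappa(w).
\]
Encoding group relations by triangles on three base points goes back to Dowling \cite{Dowling}. K\"uhne and Yashfe \cite{KY} use it to prove that certain matroid representation problems are undecidable. The translations in the next proof play a role similar to their scrambling step.

\begin{lemma}\label{data}
If $D(\Gamma)$ is rationalizable, then $\Gamma$ has a solution. If $\Gamma$ has a tame solution with all $\Lambda(g_{uv})\le1+\varepsilon$, then $D(\Gamma)$ is rationalized by a determinate $G$ with all $\Lambda(G_{xy})\le1+\varepsilon$.
\end{lemma}

\paragraph{Proof.}
Let $G$ rationalize the data. For $x=\{u,v\}$, put $g_{uv}=G_{x\kappa(u)}^{-1}G_{x\kappa(v)}$. The assignment for $(u,v,w)$ has the proper residual loop
\begin{equation}\label{hexagon}
\kappa(u)\to\{u,v\}\to\kappa(v)\to\{v,w\}\to\kappa(w)\to\{w,u\}\to\kappa(u).
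\end{equation}
Its function is $g_{uv}g_{vw}g_{wu}$, so Lemma \ref{unique} gives \eqref{triangle}.

Now take a tame solution with the stated bound. For $x=\{u,v\}$ with $\kappa(u)<\kappa(v)$, set
\[
G_{x\kappa(u)}=M_u,\qquad G_{x\kappa(v)}=g_{uv}M_v,
\]
where the $M_v$ are translations, one for each vertex. Call these two arcs \emph{main}. The third arc $a$ out of $x$ is \emph{spare}, and carries a translation $M_a$. The slope bound holds however the translations are chosen.

A \emph{circuit} is a cycle of the underlying undirected network, traversed in either direction. Its function is the product of the connection functions along it, inverted on arcs traversed backward. Whether this function has a fixed point does not depend on the start or the direction. We choose the translations so that no circuit function has one. We use the fact that, for tame $A,B$ and $M(r)=r-c$,
\begin{equation}\label{large}
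AMB<\id<AM^{-1}B\qquad\text{for all large }c.
\end{equation}

Consider first a circuit of main arcs, started at a source. A passage $x\to y\to x'$ through a target contributes the translations $M_vM_{v'}^{-1}$, where $v\in x$ and $v'\in x'$ are the endpoints of color $y$. Suppose $v=v'$ at every passage. As $\Gamma$ is simple, the circuit then has three sources, and they form a triangle. Its function is conjugate to the product in \eqref{triangle} or to its inverse, and so has no fixed point.

In every other circuit of main arcs some translations do not cancel. Each of them occurs once, since each target is visited at most once. Choose the $M_v$ one after another. When choosing $M_v$, apply \eqref{large} to the finitely many circuits in which it is the last uncancelled translation to be chosen.

Next choose the $M_a$ one after another. By \eqref{large}, we can arrange that $G_C<\id$ whenever $a$ is the last-chosen spare arc of a circuit $C$ and $C$ traverses it forward. Now no circuit function has a fixed point.

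A listed assignment puts no flow on spare arcs. A proper residual loop containing spare arcs therefore traverses them forward, and has $G_C<\id$. The only proper residual loop of main arcs is \eqref{hexagon}, whose function is conjugate to the product in \eqref{triangle}. By Lemma \ref{unique}, $G$ rationalizes the data.

Finally, let $q$ be feasible. A complete bipartite network with connection functions in $\HH$ and balanced positive supplies and demands has an equilibrium (\cite[Theorem 1]{GSV2}, which draws this case from N\"oldeke and Samuelson \cite{NS}). Apply this to the nodes with $q_z\ne0$, if there are any. Give the remaining targets low prices, and then the remaining sources high prices. We obtain an equilibrium $(\mu,p)$ of the whole network. Each proper residual loop $C$ is a circuit, and $G_C(p_z)\le p_z$ at its start $z$. Since $G_C$ has no fixed point, $G_C<\id$. By Lemma \ref{unique}, $\mu$ is unique.\done

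\subsection{Triangle Systems and Word Systems}\label{secword}

A \emph{word system} is a finite list of inequalities $w<\id$, where each $w$ is a nonempty word in unknowns $f_1,\dots,f_k\in\HH$ and their inverses. Any strict inequality between two words can be put in this form.

Given a word system and an even number $J\ge4$, we build a triangle system $\Gamma_J$.
\begin{enumerate}
\item Take one oriented cycle of length $J$ for each unknown, the cycles sharing a single vertex $v_0$. Each word $w$ of the system traces a closed walk $v_0,v_1,\dots,v_L=v_0$ in these \emph{base cycles}, running backward for inverse letters.

\item For each word, put $b_{i,0}=v_i$ and add new vertices $b_{i,j}$ for $i\in\mathbb Z/L\mathbb Z$ and $1\le j\le J$. Join $b_{i,j}$ to $b_{i+1,j}$ and, for $j<J$, to $b_{i,j+1}$. The \emph{faces} are the oriented quadrilaterals $(b_{i,j},b_{i+1,j},b_{i+1,j+1},b_{i,j+1})$ for $0\le j<J$, and the \emph{cap} $(b_{0,J},\dots,b_{L-1,J})$.

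\item For each face $(u_1,\dots,u_N)$, add a new vertex $o$ joined to all the $u_i$. Orient the resulting triangles as $(o,u_i,u_{i+1})$, with indices modulo $N$.
\end{enumerate}
After step 2 the graph is simple and bipartite, and we color it with $1$ and $2$. The vertices of step 3 get color $3$. No face has a chord, so the triangles oriented in step 3 are all the triangles of $\Gamma_J$.

\begin{lemma}\label{word}
If $\Gamma_J$ has a solution, so does the word system. Conversely, from the word system and $\varepsilon$ one can compute $J$ such that, if the word system has a solution, then $\Gamma_J$ has a tame solution with all $\Lambda(g_{uv})\le1+\varepsilon$.
\end{lemma}

\paragraph{Proof.}
Take a solution of $\Gamma_J$, and let each unknown be the product of the functions around its base cycle. Multiplying the inequalities $g_{u_iu_{i+1}}<g_{u_io}\,g_{ou_{i+1}}$ shows that the product around each face is less than $\id$.

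Fix a word $w$. Let $\eta_{i,j}$ be the function attached to the ordered pair $(b_{i,j},b_{i+1,j})$, and $\nu_{i,j}$ the one attached to $(b_{i,j},b_{i,j+1})$. The quadrilaterals give
\[
\eta_{i,j}<\nu_{i,j}\,\eta_{i,j+1}\,\nu_{i+1,j}^{-1}.
\]
Hence $R_j=\eta_{0,j}\cdots\eta_{L-1,j}$ satisfies $R_j<\nu_{0,j}R_{j+1}\nu_{0,j}^{-1}$. The cap gives $R_J<\id$, and so $w=R_0<\id$.

The converse spreads each inequality thinly over its faces. It is proved in Appendix \ref{app}.\done

\subsection{Word Systems and the Integers}\label{secint}

Let $\mathcal M$ be the set of nondecreasing maps $\mathbb Z\to\mathbb Z$ that are unbounded above and below, and let $\sigma(n)=n+1$. An \emph{integer system} is a finite list of pointwise inequalities $u\le v$, where $u$ and $v$ are nonempty compositions of $\sigma$ and of unknowns in $\mathcal M$.

An integer system can express equations, whereas the strict inequalities of a word system always leave room for error. We remove these errors by forcing one unknown to behave like a rounding function.

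\begin{lemma}\label{integer}
From an integer system one can compute a word system that has a solution if and only if the integer system does.
\end{lemma}

\paragraph{Proof.}
The word system has unknowns $e$, $s$, and $h_\varphi$ for each integer unknown $\varphi$. Put $h_\sigma=e^{40}s$ and $h_-=e^{-40}s$. For a composition $u$, let $h_u$ be the corresponding product of the $h_\varphi$ and $h_\sigma$. Write $f\preceq g$ as an abbreviation for $f<ege$. The inequalities are
\begin{gather}
\id<e,\qquad e^{-40}<s<e^{40},\label{r1}\\
se^{15}h\preceq h,\qquad h\preceq se^{-15}h,\qquad h\preceq he^{-15}s,\label{r2}\\
h_u\preceq h_v.\label{r3}
\end{gather}
We impose \eqref{r2} for each $h$ among $s$, $h_\sigma$, $h_-$ and the $h_\varphi$. We impose \eqref{r3} for each inequality $u\le v$ of the integer system.

Suppose first that the integer system has a solution. Take $e(r)=r+1$, so that $f\preceq g$ means $f(r)<g(r+1)+1$ for all $r$. Let $I_n=[40n-19.5,\,40n+19.5]$. Say that $f\in\HH$ \emph{represents} $\varphi\in\mathcal M$ if
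\[
|f(r)-40\varphi(n)|<\tfrac12\qquad\text{for all $n$ and all }r\in I_n.
\]
Every $\varphi\in\mathcal M$ is represented. Indeed, each value $j$ is taken on a finite interval of integers $n$. Map the convex hull of the corresponding $I_n$ affinely onto $[40j-\frac14,40j+\frac14]$, and interpolate linearly in between.

Let $s$ represent the identity and let $h_\varphi$ represent $\varphi$. Then $|s(r)-r|<21$, which gives \eqref{r1}. Also $h_\sigma$ and $h_-$ represent $\sigma$ and $\sigma^{-1}$. If $f$ and $g$ represent $\varphi$ and $\psi$, then $fe^jg$ represents $\varphi\psi$ for $|j|\le15$. If moreover $\varphi\le\psi$, then $f\preceq g$: the interval $[r,r+1]$ contains a point $r'$ of some $I_n$, and
\[
f(r)\le f(r')<g(r')+1\le g(r+1)+1.
\]
These two facts give \eqref{r2} and \eqref{r3}.

Now suppose that the word system has a solution. After conjugation, $e(r)=r+1$. Call $\xi\in\mathbb R$ an \emph{anchor} if
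\[
s\bigl([\xi-15,\xi+15]\bigr)\subseteq(\xi-4,\xi+4).
\]
We recover a solution of the integer system in five steps.
\begin{enumerate}
\item \emph{Anchors exist.} The first two inequalities in \eqref{r2} say that
\[
s(h(r)+15)<h(r+1)+1,\qquad s(h(r)-15)>h(r-1)-1.
\]
Consequently,
\begin{equation}\label{anchor}
h(r+1)-h(r-1)\le3\quad\Longrightarrow\quad h(r)\text{ is an anchor.}
\end{equation}
Since $s-\id$ is bounded by \eqref{r1}, the premise holds for $h=s$ and some $r$.

\item \emph{Anchors form separated clusters.} If two anchors are at distance at most $30$, then $s$ sends their midpoint to within less than $4$ of each. Their distance is then less than $8$. The anchors therefore split into \emph{clusters}, with distances less than $8$ within a cluster and greater than $30$ between clusters. The clusters are linearly ordered, and a bounded interval meets only finitely many.

\item \emph{Each $h$ in \eqref{r2} acts on clusters.} Let $\xi$ be an anchor. The third inequality in \eqref{r2}, evaluated at $\xi+14$, gives
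\[
h(\xi+14)<h\bigl(s(\xi+15)-15\bigr)+1<h(\xi-11)+1.
\]
So $h$ varies by less than $1$ on $[\xi-11,\xi+14]$. By \eqref{anchor}, it maps all of $[\xi-10,\xi+10]$ into a single cluster. This interval contains the cluster of $\xi$. Hence $h$ induces a nondecreasing map $\hat h$ from clusters to clusters.

\item \emph{The clusters form a copy of $\mathbb Z$.} For an anchor $\xi$, the anchor $h_\sigma(\xi)=s(\xi)+40$ lies in $(\xi+36,\xi+44)$. It belongs to a later cluster. No cluster lies in between, since that would require a distance greater than $60$. Thus $\hat h_\sigma$ sends each cluster to its successor. Likewise $\hat h_-$ sends it to its predecessor. We may therefore number the clusters by $\mathbb Z$ so that $\hat h_\sigma=\sigma$. Each $\hat h_\varphi$ lies in $\mathcal M$, because $h_\varphi(r)\to\pm\infty$ as $r\to\pm\infty$.

\item \emph{The maps $\varphi=\hat h_\varphi$ solve the integer system.} Let $u\le v$ be one of its inequalities, and let $\xi$ lie in cluster $n$. By step 3, $h_u(\xi)$ lies in cluster $u(n)$ and $h_v(\xi+1)$ lies in cluster $v(n)$. By \eqref{r3}, $h_u(\xi)<h_v(\xi+1)+1$. Distinct clusters are more than $30$ apart, so $u(n)\le v(n)$.\done
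\end{enumerate}

\subsection{Integer Systems and Tilings}

The next lemma expresses statements about unknown sets of integers by compositions of monotone maps. That arithmetic with such sets is highly undecidable is known from Halpern \cite{Halpern}, and the coding of a grid by the numbers $2^i3^j$ is a standard device.

\begin{lemma}\label{tiles}
From a tile system one can compute an integer system that has a solution if and only if there is a recurrent tiling.
\end{lemma}

\paragraph{Proof.}
We introduce the unknowns in groups.
\begin{enumerate}
\item \emph{Doubling and tripling.} Impose $d\sigma=\sigma^2d$, $m\sigma=\sigma^3m$ and $md=dm$. The first equation says that $d(n)=2n+c$ for some $c$. Conjugating all unknowns by a power of $\sigma$ preserves solutions, so we may take $c=0$. The other two equations then say that $m(n)=3n$.

\item \emph{Sets.} To describe a set $S\subseteq\mathbb Z$, take unknowns $\lambda_S,\rho_S$ with
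\[
\lambda_Sd=d,\qquad\rho_S\sigma d=\sigma d,\qquad\lambda_S\sigma d=\rho_Sd.
\]
By monotonicity, the solutions are exactly the maps
\begin{gather*}
\lambda_S(2n)=2n,\qquad\rho_S(2n+1)=2n+1,\\
\lambda_S(2n+1)=\rho_S(2n)=2n+\mathbf 1_S(n),
\end{gather*}
with $S$ an arbitrary set.

\item \emph{Preimages.} Let $\beta$ be one of $\sigma$, $d$, $\sigma d$, $m$. The equations $\alpha d=d\beta$ and $\alpha\sigma d=\sigma d\beta$ define the map $\alpha(2n+i)=2\beta(n)+i$, for $i\in\{0,1\}$, which lies in $\mathcal M$. The equation $\alpha\rho_{S'}d=\rho_Sd\beta$ then says that $S'=\beta^{-1}(S)$.

\item \emph{Clauses.} The inequality
\[
\lambda_{S_1}\cdots\lambda_{S_i}\,\sigma d\le\rho_{S'_1}\cdots\rho_{S'_j}\,d
\]
says that $S_1\cap\dots\cap S_i\subseteq S'_1\cup\dots\cup S'_j$. Indeed, each side sends $n$ to $2n+1$ if $n$ is in the corresponding set, and to $2n$ otherwise. Either list may be empty.
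\end{enumerate}
We can thus require sets $O$, $W$ and $S_t$, for $t\in T$, to satisfy the following for all $n$:
\begin{align*}
&2n\in O\Rightarrow n\in O,&&2n+1\notin O,\\
&2n\in W\Rightarrow n\in W,&&2n+1\in W\Rightarrow(n\in O\text{ or }n+1\in O),\\
&n\in O\cup\textstyle\bigcup_tS_t,&&n\notin S_t\cap S_{t'}\quad\text{for }t\ne t',\\
&n\in S_t\Rightarrow2n\notin S_{t'}&&\text{for }(t,t')\notin T_1,\\
&n\in S_t\Rightarrow3n\notin S_{t'}&&\text{for }(t,t')\notin T_2.
\end{align*}
Finally, take an unknown $\gamma$ with $\rho_Wd\gamma=\sigma d\gamma=\rho_{S_{t_0}}d\gamma$. This says that the range of $\gamma$ lies in $W\cap S_{t_0}$.

In any solution, the first line gives $O\subseteq\{0\}$. The second then shows that every positive element of $W$ is a power of two. By the third, each nonzero integer has exactly one tile. Let $\tau(i,j)$ be the tile of $2^i3^j$. The last two lines give the adjacency conditions. Since $\gamma$ is unbounded above, $\tau(i,0)=t_0$ for infinitely many $i$.

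Conversely, let $\tau$ be a recurrent tiling. Give the tile $\tau(i,j)$ to every integer $2^i3^jn$ with $n$ prime to $6$. Take $O=\{0\}$ and $W=\{\pm2^i:i\ge0\}$. Then $W\cap S_{t_0}$ is unbounded in both directions, and we let $\gamma$ enumerate it in increasing order. All the requirements are met.\done

\subsection{Assembling the Reductions}\label{secend}

\paragraph{Proof of Theorem \ref{main}.}
Starting from a tile system, apply Lemmas \ref{tiles}, \ref{integer}, \ref{word} and \ref{data} in turn. This gives [\ref{main}.1] and [\ref{main}.2]. By Harel's theorem, every version of the problem in the statement is $\Sigma^1_1$-hard.

For membership in $\Sigma^1_1$, code $f\in\HH$ by the set of rational pairs $(r,r')$ with $f(r)>r'$. Being such a code is an arithmetical property, and so is the slope bound. So is the condition $G_C<\id$ of Lemma \ref{unique}: it says that for each $n$ there is a rational $\delta>0$ with $G_C(r)\le r-\delta$ for all rational $r\in[-n,n]$. Finally, $G$ is determinate exactly when the $0$--$1$ flows satisfying the condition of Lemma \ref{unique} form an exhaustive data set. Exhaustiveness is a first-order statement about real linear inequalities, and is decidable. Each version therefore asserts the existence of codes with an arithmetical property.\done

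\paragraph{Proof of Corollary \ref{cor}.}
Passing a computable sequence of tests is an arithmetical property of a data set. So is having a computable rationalization, by the preceding proof. Neither can coincide with rationalizability, which gives [\ref{cor}.1] and [\ref{cor}.2].

By Theorem \ref{main} and Lemma \ref{unique}, a tile system has a recurrent tiling if and only if its data set can be enlarged, by adding $0$--$1$ flows, to a rationalizable exhaustive one. There are finitely many such enlargements. If the set in [\ref{cor}.3] were arithmetical, the recurrent tiling problem would be too.\done

\appendix

\section{Appendix: The Converse in Lemma \ref{word}}\label{app}

Let the system have $k$ unknowns and words of length at most $\ell$. Put $K=(4k)^{\ell+1}$. Choose an even $J\ge4$ such that $\omega=1+K^2/J$ satisfies $\omega^3<1+\varepsilon$. Suppose $f_1,\dots,f_k$ solve the system.

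\paragraph{A tame solution.} We first conjugate so that each $f_i$ is tame and $\Lambda(f_i)\le4k$. That finitely generated groups acting on the line can be made Lipschitz with bounded displacement is due to Deroin, Kleptsyn, Navas and Parwani \cite{DKNP}. We use a standard averaging argument to obtain an explicit constant.

The function $1+\max_i\max\{f_i,f_i^{-1}\}$ lies in $\HH$ and exceeds $\id$. After conjugating it to $r\mapsto r+1$, we have $|f_i^{\pm1}(r)-r|<1$. Put
\[
\Theta(r)=\sum_u(4k)^{-|u|}\,u(r),
\]
where $u$ ranges over all strings in the $2k$ letters $f_i^{\pm1}$, including the empty one. Since $|u(r)-r|\le|u|$, the series converges locally uniformly, and $|\Theta(r)-2r|\le2$. Thus $\Theta\in\HH$. For a letter $f$ and $r<r'$, keeping only the strings that end in $f$ gives
\[
\Theta(r')-\Theta(r)\ge\frac1{4k}\bigl(\Theta(f(r'))-\Theta(f(r))\bigr).
\]
So $\Theta f\Theta^{-1}$ is $4k$-Lipschitz, and it differs from $\id$ by a bounded amount. Replace each $f_i$ by $\Theta f_i\Theta^{-1}$. All functions constructed below are then tame.

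\paragraph{Interpolation.} For $\psi\in\HH$ and $0\le j\le J$, put $\psi^{[j]}=(1-j/J)\psi+(j/J)\id$. The bound $\Lambda(\phi\psi^{-1})\le\omega$ says that the increments of $\phi$ and $\psi$ over any interval are within a factor $\omega$ of each other. This gives
\begin{align}
\Lambda(\phi\psi^{-1})\le\omega&\quad\Longrightarrow\quad\Lambda\bigl(\phi^{[j]}(\psi^{[j]})^{-1}\bigr)\le\omega,\label{a1}\\
\Lambda(\psi)\le K&\quad\Longrightarrow\quad\Lambda\bigl(\psi^{[j]}(\psi^{[j+1]})^{-1}\bigr)\le\omega.\label{a2}
\end{align}
For \eqref{a2}, note that over an interval of length $\Delta$ both increments are at least $\Delta/K$, and they differ by at most $K\Delta/J$.

\paragraph{Base cycles.} On the cycle of an unknown $f$, give the $j$th edge the function $\theta_{j-1}\theta_j^{-1}$, where $\theta_j=(f^{-1})^{[J-j]}$. The product around the cycle is $f$. Each edge has $\Lambda\le\omega$, by \eqref{a2}.

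\paragraph{Faces.} Fix a word $w$ and its walk $v_0,\dots,v_L$. For $0\le i\le L$, let $\psi_i$ be the inverse of the product along the first $i$ edges. Then $\psi_0=\id$, $\psi_L=w^{-1}>\id$, and $g_{v_iv_{i+1}}=\psi_i\psi_{i+1}^{-1}$. After telescoping, $\psi_i$ is a product of at most $\ell+1$ functions with $\Lambda\le4k$, so $\Lambda(\psi_i)\le K$. In the notation of Section \ref{secword}, set
\[
\eta_{i,j}=\psi_i^{[j]}\bigl(\psi_{i+1}^{[j]}\bigr)^{-1},\qquad
\nu_{i,j}=\psi_i^{[j]}\bigl(\psi_i^{[j+1]}\bigr)^{-1}\qquad(0\le i<L).
\]
The $\eta_{i,0}$ are the functions already placed on the base cycles. All these functions have $\Lambda\le\omega$, by \eqref{a1} and \eqref{a2}.

Every edge of the cap carries $\id$. The product around a quadrilateral with $i<L-1$ telescopes to $\id$. For $i=L-1$ we use $\nu_{0,j}=\id$, and find that the product is conjugate to $(\psi_L^{[j]})^{-1}\psi_L^{[j+1]}$. This is less than $\id$, because $\psi_L>\id$.

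\paragraph{Triangles.} In a face $(u_1,\dots,u_N)$ with center $o$, set $g_{ou_1}=\id$ and $g_{ou_{i+1}}=g_{ou_i}g_{u_iu_{i+1}}$ for $i<N$. These functions have $\Lambda\le\omega^3$ in a quadrilateral, and equal $\id$ in the cap. The product around $(o,u_N,u_1)$ is the product around the face, and the other triangles have product $\id$. Thus each triangle is either \emph{flat}, with product $\id$, or \emph{strict}, with product less than $\id$. Each word has at least one strict triangle.

\paragraph{Removing flat triangles.} Each edge outside the base cycles lies in exactly two triangles, which traverse it in opposite directions. The triangles belonging to one word are connected through such edges. So, while a flat triangle remains, some such edge $\{u,v\}$ separates a strict triangle $(u,v,v')$ from a flat triangle $(v,u,u')$. This means that
\[
g_{uu'}g_{u'v}=g_{uv}<g_{uv'}g_{v'v}.
\]
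Replace $g_{uv}$ by $(1-\delta)g_{uv}+\delta\,g_{uv'}g_{v'v}$ with $0<\delta<1$. Both triangles are now strict, and no other triangle changes. Since $g_{uv'}g_{v'v}$ is tame, the bound $\Lambda(g_{uv})<1+\varepsilon$ persists for small $\delta$. After finitely many such steps every triangle is strict, and we have the required solution.\done

\begin{thebibliography}{99}

\bibitem{CES} C.~P. Chambers, F.~Echenique and E.~Shmaya. General revealed preference theory. \emph{Theoretical Economics}, 12:493--511, 2017.

\bibitem{DS} T.~Demuynck and U.~Salman. On the revealed preference analysis of stable aggregate matchings. \emph{Theoretical Economics}, 17:1651--1682, 2022.

\bibitem{DKNP} B.~Deroin, V.~Kleptsyn, A.~Navas and K.~Parwani. Symmetric random walks on $\mathrm{Homeo}^+(\mathbb R)$. \emph{Annals of Probability}, 41:2066--2089, 2013.

\bibitem{Dowling} T.~A. Dowling. A class of geometric lattices based on finite groups. \emph{Journal of Combinatorial Theory, Series B}, 14:61--86, 1973.

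\bibitem{E} F.~Echenique. What matchings can be stable? The testable implications of matching theory. \emph{Mathematics of Operations Research}, 33:757--768, 2008.

\bibitem{ELSY} F.~Echenique, S.~Lee, M.~Shum and M.~B. Yenmez. The revealed preference theory of stable and extremal stable matchings. \emph{Econometrica}, 81:153--171, 2013.

\bibitem{GSV1} A.~Galichon, L.~Samuelson and L.~Vernet. Monotone comparative statics for equilibrium problems. arXiv:2207.06731, 2022.

\bibitem{GSV2} A.~Galichon, L.~Samuelson and L.~Vernet. The existence of equilibrium flows. arXiv:2209.04426, 2022.

\bibitem{Halpern} J.~Y. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. \emph{Journal of Symbolic Logic}, 56:637--642, 1991.

\bibitem{Harel} D.~Harel. Recurring dominoes: making the highly undecidable highly understandable. \emph{Annals of Discrete Mathematics}, 24:51--72, 1985.

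\bibitem{KU} S.~Kalyanaraman and C.~Umans. The complexity of rationalizing matchings. \emph{Electronic Colloquium on Computational Complexity}, Report TR08-021, 2008.

\bibitem{KY} L.~K\"uhne and G.~Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

\bibitem{NS} G.~N\"oldeke and L.~Samuelson. The implementation duality. \emph{Econometrica}, 86:1283--1324, 2018.

\end{thebibliography}

\end{document}
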